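# From field plots to map cells and stands: conformal prediction across spatial supports and the price of plot shape

Claude

*Autonomous unpublished manuscript*

**Keywords:** Change of support; Coverage; Expected shortfall; Plot design; Prediction interval; Small-area estimation

**Abstract.** Conformal intervals for forest maps are calibrated on field plots but reported for cells and stands of other shapes. We ask what coverage survives this change of support, and how it depends on the shape of the plot. We consider a fixed map with an arbitrary error surface of known bound, on a region without edges. Calibration plots are placed and oriented independently and uniformly. We give two intervals with finite-sample coverage for stand means, neither requiring a spatial model. The first replaces the conformal quantile by a tail mean and adds an edge term. We then determine the order of the best worst-case width when the root mean squared plot residual is at most t, there are at least t⁻² plots, and stands have a bounded perimeter-to-area ratio. With one circular plot, the width does not tend to zero with t. With a randomly oriented square, it has order t^(4/9). With two concentric circles, it has order t^(1/2) for radii 9 m and 4 m, but t^(1/3) for radii 9 m and 5 m. No randomly oriented design of finite perimeter improves on t^(1/2).

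## 1. Introduction

Conformal prediction attaches intervals with a guaranteed coverage probability to any prediction method (Vovk et al., 2005). Kuronen et al. (2025) brought it to *k*-nearest neighbor (*k*-NN) forest mapping. Their guarantee requires calibration units and target units to have the same distribution. They noted that their circular plots of radius 9 m differ in shape from their 16 m square cells, and that this is generally thought to matter little (Packalen et al., 2023). They also raised the question of small-area intervals, suspecting that these might need data that are not available.

Both issues concern change of support, which geostatistics usually treats with a covariance model (Gotway and Young, 2002). Among conformal methods, Bersson and Hoff (2024) predicted a new unit within a small area, and Zhang and Tuoto (2026) applied conformal confidence intervals to small-area estimation. Closest to our work, Barber (2020) studied distribution-free intervals for the conditional mean of a binary response, where the target is also an unobserved average. We know of no earlier coverage guarantee for an arbitrary error surface when plots and targets have different shapes. Nor do we know of a result on the best attainable width.

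Several of our tools are classical. Expected shortfall bounds the quantiles of an average (Meilijson and Nádas, 1979; Rockafellar and Uryasev, 2000). Conformal e-values turn such moment bounds into coverage statements (Vovk, 2025), and Yeh et al. (2025) used expected shortfall in conformal risk control. Averages over discs of one radius fail to determine a function, whereas two radii usually suffice (Zalcman, 1980). Montgomery (1994) used two radii, and Brandolini et al. (1997) the Fourier decay of rotated polygons, in discrepancy theory.

The aim of this paper is to quantify what plots can certify about cells and stands. First, we show that plot shape alone can reduce conformal coverage to zero. Second, we construct valid stand-level intervals from plot-level data. Third, we prove lower bounds that match these intervals in order for circles, squares and many pairs of circles.

## 2. Data and sampling model

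### 2.1. Map errors and stands

The study region is a square with opposite edges identified, which avoids boundary corrections. The attribute is a surface y(x), such as canopy height, whose area averages are of interest. The map ŷ(x) is fixed, for example a *k*-NN map trained on other plots. The error surface e = y − ŷ is any measurable function with |e| ≤ 1, after scaling by a known bound.

The region is partitioned into finitely many stands, and grid cells are a special case. The mean error in stand B is $e_B$. The target stand $B_*$ is the one containing a uniformly random point, so coverage is an expected share of area.

A partition is *λ-regular* if Per(B) ≤ λ|B| for every stand, where Per is perimeter and |B| is area. A grid of side L ≥ 4/λ is λ-regular. We use the standard inequality

$$|B\,\triangle\,(B+v)|\le |v|\operatorname{Per}(B). \tag{1}$$

### 2.2. Field plots

A *design* is a list of footprints $F_1,\dots,F_m$. These are sets of positive area and finite perimeter inside the disc of radius r about the origin. Plot i = 1, …, n has a uniform center $X_i$ and a uniform rotation $\Theta_i$. All of these are independent of each other and of the target.

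At each plot we observe the mean of e over each set $X_i+\Theta_iF_l$. Let $R_i\in[0,1]$ be the root mean square of these m numbers. For one footprint, $R_i$ is the absolute plot residual.

Let $\hat a_l(\xi)=|F_l|^{-1}\int_{F_l}\exp(-\mathrm i\,\xi\cdot x)\,dx$. The *response* A(ρ) ≤ 1 is the average of $|\hat a_l(\xi)|^2$ over l and over the circle |ξ| = ρ. If $\hat e(\xi)$ are the Fourier coefficients of e, Parseval's identity gives

$$\sigma^2(e):=E R_1^2=\sum_\xi|\hat e(\xi)|^2A(|\xi|). \tag{2}$$

For one circle, $A(\rho)=(2J_1(r\rho)/(r\rho))^2$. Here $J_1$ is the Bessel function, whose first positive zero is $z_1\approx3.8317$.

## 3. Methods

A rule assigns an interval $\hat C(B)$ to each stand. It may use the partition, the observations, the plot positions and rotations, and extra randomness. It is *valid* if

$$P\big(e_{B_*}\in\hat C(B_*)\big)\ge1-\alpha\quad\text{for every } e \text{ with } |e|\le1. \tag{3}$$

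Throughout, 0 < α < 1/2 and n ≥ 1/α.

### 3.1. Ordinary conformal prediction

Sort the residuals as $R_{(1)}\ge\dots\ge R_{(n)}$ and put j = ⌊α(n+1)⌋. Split conformal prediction uses the half-width $R_{(j)}$. This is valid for a new plot, but it can fail completely for cells.

To see this in the plane, take $y(x)=\tfrac12+\tfrac12\sin(\rho x_1+\varphi)$ with ρ = z₁/(9 m), a wavelength of about 14.8 m. Every circular plot of radius 9 m has mean exactly 1/2. The *k*-NN method therefore predicts 1/2 whatever its features, and all split and jackknife residuals vanish. A 16 m cell whose center has first coordinate c has mean

$$\tfrac12+\tfrac12\,\frac{\sin 8\rho}{8\rho}\,\sin(\rho c+\varphi),\qquad \frac{\sin 8\rho}{8\rho}\approx-0.077 .$$

For almost every φ, the zero-width intervals cover no cell.

### 3.2. Conformal prediction with a tail mean

For a design with one footprint, define

$$T_1=\frac{1+R_{(1)}+\dots+R_{(j-1)}}{j},\qquad \beta_B=\frac{E|B\triangle(B+V)|}{|B|}, \tag{4}$$

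where V is a uniform point of the randomly rotated footprint. By Eq. (1), $\beta_B\le r\operatorname{Per}(B)/|B|$.

Sometimes plots are split along stand boundaries and each piece is measured. The *split residual* is then the absolute mean error over one piece, chosen with probability proportional to its area.

**Theorem 1.** *For every partition and every e with |e| ≤ 1,*

$$P\big(|e_{B_*}|\le T_1+\beta_{B_*}\big)\ge1-\alpha. \tag{5}$$

*If $T_1$ is computed from split residuals, Eq. (5) holds without the term $\beta_{B_*}$.*

The proof is in Appendix A.

### 3.3. Conformal prediction with deconvolution

The edge term in Eq. (5) does not shrink as the map improves. It can be replaced by one that does if, for some K and some 3 ≤ s ≤ 5,

$$A(\rho)\ge\frac1{K\,(1+(r\rho)^s)}\quad\text{for all }\rho\ge0. \tag{6}$$

Put $\hat\sigma^2=(1+\sum_{i=1}^n R_i^2)/(n+1)$ and

$$T_2=\min_{w>0}\left\{\sqrt{\pi/2}\;\lambda w+\hat\sigma\sqrt{K\,(1+3\lambda r^sw^{1-s})/\alpha}\right\}. \tag{7}$$

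**Theorem 2.** *Under Eq. (6), for every λ-regular partition and every e with |e| ≤ 1,*

$$P\big(|e_{B_*}|\le T_2\big)\ge1-\alpha. \tag{8}$$

The proof is in Appendix B.

### 3.4. Evaluation measure

We compare designs by how narrow a valid interval can be when the plot residuals are small. In the spirit of the modulus of continuity of Donoho (1994), define

$$H_n(t,\lambda)=\sup_{\substack{\text{regions and}\\ \lambda\text{-regular partitions}}}\ \inf_{\text{valid rules}}\ \sup_{|e|\le1,\ \sigma(e)\le t}E\big[\text{half-length of }\hat C(B_*)\big]. \tag{9}$$

The intervals need not be centered on the map value.

## 4. Results

### 4.1. The tail mean is necessary

If the absolute residuals have distribution G, then $T_1$ converges to the expected shortfall $\mathrm{ES}_\alpha(G)=\alpha^{-1}\int_{1-\alpha}^1G^{-1}(u)\,du$. Averaging over a large stand might be expected to allow a smaller limit, but it does not.

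**Theorem 3.** *Fix λ > 0 and a design with one footprint. Let $\tau_n$ be functions such that the interval $\pm\tau_n(R_1,\dots,R_n)$ is valid for all regions and all λ-regular partitions. Suppose that $\tau_n$ converges in probability to a constant τ when its arguments are i.i.d. from a distribution G on [0,1]. Then τ ≥ ES_α(G).*

The proof is in Appendix C. Thus $T_1+r\lambda$ is asymptotically optimal among such rules up to the additive term rλ. For approximately normal residuals at the 90% level, the tail mean is 2.06 standard deviations, against 1.64 for the quantile.

### 4.2. Comparison of plot shapes

We write f ≍ g if f/g lies between two positive constants. Two radii $r_1,r_2$ have a *common zero* if $J_1(r_1\rho)=J_1(r_2\rho)=0$ for some ρ > 0.

**Theorem 4.** *Let 0 < t ≤ 1, 0 < rλ ≤ 1 and n ≥ max(1/α, t⁻²). In (a)–(c), constants depend only on α and on the design up to scale. In (d)–(f), they may also depend on rλ.*

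*(a) For every design,*

$$H_n(t,\lambda)\ge c\,\big(t+(r\lambda)^{3/4}t^{1/2}\big). \tag{10}$$

*(b) For one circle of radius r, $H_n(t,\lambda)\asymp t+r\lambda$.*

*(c) Consider two concentric circles without a common zero, whose radii have ratio p/q > 1 in lowest terms. If p − q is not divisible by 4, then*

$$H_n(t,\lambda)\asymp t+(r\lambda)^{3/4}t^{1/2}. \tag{11}$$

*(d) In the setting of (c), if p − q is divisible by 4, then $H_n(t,\lambda)\asymp t^{1/3}$.*

*(e) For one square, $H_n(t,\lambda)\asymp t^{4/9}$.*

*(f) For two concentric circles with an irrational ratio or a common zero, $H_n(t,\lambda)\ge ct^{2/5}$ along a sequence t → 0.*

*The ratios 2/1, 9/4, 5/1 and 9/5 have no common zero.*

The proof is in Appendix E and uses Appendices C and D. The upper bounds are attained by the intervals of Section 3. Parts (c), (d) and (f) show that a pair of concentric circles attains the optimal exponent 1/2 exactly in case (c).

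**Table 1.** Order of the best worst-case half-width as t → 0, for fixed rλ ≤ 1 and n ≥ t⁻².

| Design | Half-width |
|---|---|
| One circle | constant |
| Two circles, radii 9 : 5 or 5 : 1 | t^(1/3) |
| Randomly oriented square | t^(4/9) |
| Two circles, radii 9 : 4 or 2 : 1 | t^(1/2) |
| Any design of Section 2.2 | at least t^(1/2) |

With one circle, the cost can arise even for a perfect map. Let ρ = z₁/r, and take a grid with an even number of columns for which ρL/π is an odd integer. The surfaces 0 and ±sin(ρx₁) give identical data, and the last two have cell means ±2/(ρL). When e = 0, any valid interval must therefore contain both values with probability at least 1 − 2α, however many plots are measured.

## 5. Discussion

Stand-level conformal intervals do not require stand-level field data. A tail mean of plot residuals suffices, together with an edge term that splitting the plots removes. When only footprint means are recorded, the geometry of the footprints decides how fast the intervals can narrow as the map improves.

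These are worst-case results, and they do not contradict the small shape effects found in real forests. The lower bounds use regions that are large relative to the sample, and surfaces that oscillate in step with the grid. We have not evaluated the intervals on field data. For single 16 m cells and 9 m plots, rλ = 2.25. Theorems 1 and 2 still apply there, but the edge terms are large, so the methods are mainly informative for stands.

The Finnish inventory uses radii 9 m and 4 m, which is a favorable ratio. However, it applies them to different tree size classes (Kuronen et al., 2025), whereas Eq. (11) requires the same attribute on both circles. Our guarantees also assume a known error bound and independent calibration plots that were not used for training. Systematic cluster samples and jackknife calibration remain open.

## Appendix A. Proof of Eq. (5)

Let $R_{n+1}$ be the residual of an additional plot. Let $\mathcal G$ be a σ-field determined by that plot, and put $M=E[R_{n+1}\mid\mathcal G]$. We first show that

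$$P(M>T_1)\le\alpha. \tag{A.1}$$

Put $u=R_{(j)}$, so that $u\le T_1$. If $u=T_1$, then u = 1 and $M>T_1$ is impossible. We therefore read 0/0 as 0. Markov's inequality and Jensen's inequality, applied conditionally on the first n plots, give

$$P(M>T_1)\le E\,\frac{(M-u)_+}{T_1-u}\le E\,\frac{(R_{n+1}-u)_+}{T_1-u}.$$

Sort all n + 1 residuals as $Q_1\ge\dots\ge Q_{n+1}$. Let $g_l$ be the last ratio when $Q_l$ plays the role of $R_{n+1}$ and the other residuals determine u and $T_1$. If l > j, then $u=Q_j\ge Q_l$ and $g_l=0$. If l ≤ j, then $u=Q_{j+1}$ and

$$j(T_1-u)=(1-u)+\sum_{i\le j,\ i\ne l}(Q_i-u)\ \ge\ \sum_{i\le j}(Q_i-Q_{j+1}).$$

Hence $\sum_l g_l\le j$. By exchangeability, the last expectation is at most j/(n+1) ≤ α. This proves Eq. (A.1).

Now let $B_*$ be the stand containing $X_{n+1}$, and let it generate $\mathcal G$. Given $B_*=B$, the signed plot residual has expectation $E\,e_{B+V}$. Since |e| ≤ 1, this differs from $e_B$ by at most $\beta_B$. Thus $|e_{B_*}|\le M+\beta_{B_*}$, and Eq. (5) follows.

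For split residuals, choose a uniform point Z in the additional plot and let $B_*$ be its stand. This selects a piece in proportion to its area, and Z is uniform on the region. The signed mean of the piece is the conditional expectation of e(Z) given the plot and $B_*$. Its conditional expectation given $B_*$ alone is therefore $e_{B_*}$. So $|e_{B_*}|\le M$, and Eq. (A.1) applies. ∎

## Appendix B. Proof of Eq. (8)

Norms refer to the uniform probability measure on the region. Fix w > 0. Let v be a centered Gaussian vector with covariance w²I, so that $E|v|=\sqrt{\pi/2}\,w$. Put $e^w(x)=E\,e(x+v)$. By Eq. (1),

$$|e_B-(e^w)_B|\le\sqrt{\pi/2}\,\lambda w\quad\text{for every stand } B. \tag{B.1}$$

Let f be constant on each stand, with ‖f‖₂ = 1. A shift by v moves at most a fraction λ|v|/2 of each stand out of that stand. Using (a − b)² ≤ 2a² + 2b² on the points that change stand gives $\|f(\cdot+v)-f\|_2^2\le2\lambda|v|$. Applying Parseval's identity and averaging over v, we obtain

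$$\sum_\xi|\hat f(\xi)|^2\big(1-\exp(-w^2|\xi|^2/2)\big)\le\sqrt{\pi/2}\,\lambda w .$$

For x > 0 and 3 ≤ s ≤ 5,

$$\frac{x^s\exp(-x^2)}{1-\exp(-x^2/2)}\le2x^{s-2}\exp(-x^2/2)\le2.32 .$$

Since $2.32\sqrt{\pi/2}<3$, these two bounds and Eq. (6) give

$$\sum_\xi|\hat f(\xi)|^2\,\frac{\exp(-w^2|\xi|^2)}{A(|\xi|)}\le K\kappa_w,\qquad \kappa_w=1+3\lambda r^sw^{1-s}.$$

The Cauchy–Schwarz inequality and Eq. (2) now give $\langle e^w,f\rangle^2\le K\kappa_w\sigma^2$. The supremum of the left side over f is $E[(e^w)_{B_*}^2]$. By Eq. (B.1) and Chebyshev's inequality, for all w, τ > 0,

$$P\big(|e_{B_*}|>\sqrt{\pi/2}\,\lambda w+\tau\sqrt{\kappa_w}\big)\le K\sigma^2/\tau^2 .$$

The target is independent of the plots. We may therefore condition on the plots, take $\tau=\hat\sigma\sqrt{K/\alpha}$, and take the minimizing w in Eq. (7). The probability of a miss is then at most

$$\alpha\,E\frac{\sigma^2}{\hat\sigma^2}=\alpha\,E\frac{(n+1)R_{n+1}^2}{1+\sum_{i\le n}R_i^2}\le\alpha\,E\frac{(n+1)R_{n+1}^2}{\sum_{i\le n+1}R_i^2}\le\alpha ,$$

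where the last step uses exchangeability. ∎

## Appendix C. Lower bounds

Both arguments hide independent random choices in unsampled parts of a large region, as in Barber (2020). A valid rule remains valid when e is random and independent of the plots and the target.

### C.1. Proof of Theorem 3

Suppose that τ < ES_α(G). By continuity in the level, there are α′ > α and τ′ with $\tau<\tau'<\mathrm{ES}_{\alpha'}(G)$.

Take a grid of side L with N columns. Mark each column independently with probability α′, and cut it into b equal vertical strips. Give the strips independent values $G^{-1}(U)$. Here U is uniform on (1 − α′, 1) in marked columns and on (0, 1 − α′) in the others.

Fix n, and let b, L/b and N tend to infinity. With probability tending to one, each plot lies within a single strip, and the plots and the target lie in distinct columns. On this event the residuals are i.i.d. from G and independent of $e_{B_*}$. If the target column is marked, $e_{B_*}$ converges in probability to $\mathrm{ES}_{\alpha'}(G)$.

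Validity therefore gives $\alpha\ge\alpha'P_G(\tau_n\le\tau')$. Letting n → ∞ yields α ≥ α′, a contradiction. ∎

### C.2. Superpositions of waves

**Lemma 1.** *Let L ≥ 4/λ, t > 0 and 0 < h ≤ 1. Let Ω be a set of M positive odd multiples of π/L, with largest element $\bar\rho$. If $h^2M^{-2}\sum_{\rho\in\Omega}A(\rho)\le t^2$, then for every n,*

$$H_n(t,\lambda)\ge(1-2\alpha)\,\delta,\qquad\delta=\frac{2h}{\bar\rho L}.$$

*Proof.* Use the grid of side L, and put $g(x)=hM^{-1}\sum_{\rho\in\Omega}\sin(\rho x_1)$. Then |g| ≤ 1, and Eq. (2) gives σ²(g) ≤ t²/2. The mean of sin(ρx₁) over a cell in column i is $2(-1)^i/(\rho L)$. All terms have the same sign, so every cell mean of g has absolute value at least δ.

Let the region consist of N vertical bands of width D, an even multiple of L. Obtain e by multiplying g by an independent random sign in each band. A plot crosses a band boundary with probability at most 2r/D. Hence, for large D, every choice of signs satisfies σ²(e) ≤ t²/2 + 2r/D ≤ t².

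Fix such a D. Let $\mathcal E$ be the event that no plot meets the band of the target. Then $P(\mathcal E^c)\to0$ as N → ∞. On $\mathcal E$, the interval does not depend on the sign of that band. If its half-length is below δ, it covers $e_{B_*}$ for at most one of the two signs.

Let $\pi_0$ be the probability that $\mathcal E$ occurs and the half-length is at least δ. Validity gives

$$1-\alpha\le P(\mathcal E^c)+\pi_0+(1-\pi_0)/2 .$$

So $\pi_0\ge1-2\alpha-o(1)$. For some choice of signs, the expected half-length is at least $\pi_0\delta$. ∎

For any ρ > 0, there is L between 4/λ and 4/λ + 2π/ρ such that ρL/π is odd. Taking Ω = {ρ} gives

$$H_n(t,\lambda)\ge\frac{(1-2\alpha)\lambda}{2\rho+\pi\lambda}\,\min\left\{1,\frac{t}{\sqrt{A(\rho)}}\right\}. \tag{C.1}$$

Next, suppose that $A(\rho)\le C\rho^{-s}$ along an infinite arithmetic progression of positive odd multiples of some $\rho_*$. Fix L ≥ 4/λ to be an odd multiple of $\pi/\rho_*$. Take h = 1, and let Ω consist of terms M + 1, …, 2M of the progression. The condition of Lemma 1 holds when $C'M^{-1-s}\le t^2$, and δ ≍ 1/M. For fixed r and λ, and t ≤ 1, this gives

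$$H_n(t,\lambda)\ge c\,t^{2/(s+1)}. \tag{C.2}$$

## Appendix D. Responses of the designs

### D.1. Arbitrary footprints

Plancherel's identity and Eq. (1) give

$$\int|\hat a_l(\xi)|^2(1-\cos\xi\cdot v)\,d\xi\le2\pi^2|v|\operatorname{Per}(F_l)/|F_l|^2 .$$

Average this over a centered Gaussian v with covariance $\rho_0^{-2}I$, and keep only $|\xi|\ge\rho_0$. For every $\rho_0>0$, we obtain

$$\int_{\rho_0}^\infty A(\rho)\,\rho\,d\rho\le\frac{C}{r^3\rho_0}. \tag{D.1}$$

### D.2. Two circles

The function $U(x)=\sqrt x\,J_1(x)$ solves $U''+(1-3/(4x^2))U=0$. Write U = a sin θ and U′ = a cos θ with a > 0. Then $\theta'=1-3\sin^2\theta/(4x^2)$. The standard asymptotics of $J_1$ give $a\to\sqrt{2/\pi}$ and, for a suitable branch of θ,

$$\theta(x)=x-\frac\pi4+d(x),\qquad d(x)=\int_x^\infty\frac{3\sin^2\theta(v)}{4v^2}\,dv .$$

The function d is positive, decreasing and at most 3/(4x). Substituting $\sin^2\theta(v)=(1-\sin2v)/2+O(1/v)$ gives $d(x)=3/(8x)+O(x^{-2})$.

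Let the radii be pu and qu, with p > q coprime, and put y = uρ. For y ≥ 1,

$$A(\rho)\asymp y^{-3}\big(\sin^2\theta(py)+\sin^2\theta(qy)\big). \tag{D.2}$$

Consider the combination

$$\Delta(y)=q\,\theta(py)-p\,\theta(qy)=\frac{(p-q)\pi}4-\big[p\,d(qy)-q\,d(py)\big]. \tag{D.3}$$

The bracket equals $3(p/q-q/p)/(8y)+O(y^{-2})$. For large y, it follows that |sin Δ| ≥ c if 4 does not divide p − q, and |sin Δ| ≥ c/y if it does. Also,

$$|\sin\Delta|\le q\,|\sin\theta(py)|+p\,|\sin\theta(qy)| .$$

Without a common zero, A is positive and continuous. Hence Eq. (6) holds with s = 3 in the first case and with s = 5 in the second.

In the second case, p and q are odd and pq ≡ q² ≡ 1 (mod 4). At y = (q + 4i)π/4, i = 0, 1, …, both py − π/4 and qy − π/4 are multiples of π. By Eq. (D.2), A(ρ) ≤ Cρ⁻⁵ along this progression of odd multiples of π/(4u).

Finally, suppose there is a common zero, and put x = qy ≥ z₁. Then Δ is a multiple of π, so the bracket in Eq. (D.3) is congruent to (p − q)π/4 modulo π. The bracket also lies in (0, 3p/(4x)].

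- For 2/1, this forces x ≤ 6/π. For 5/1 and 9/5, it forces x ≤ 27/(4π). Both bounds are below z₁.
- For 9/4, it forces x ≤ 27/π, so x ≈ 3.832 or 7.016. Then 9x/4 ≈ 8.62 or 15.79. Neither is a zero, since the first five positive zeros of $J_1$ are 3.832, 7.016, 10.173, 13.324 and 16.471.

Thus none of these four ratios has a common zero.

### D.3. The square

For a square of side 2u, and y = uρ,

$$A(\rho)=\frac4\pi\int_0^{\pi/4}\frac{\sin^2(y\cos\phi)\,\sin^2(y\sin\phi)}{y^4\cos^2\phi\,\sin^2\phi}\,d\phi .$$

This function is positive and continuous. For large y, restrict the integral to $z=\sqrt y\sin\phi\in[1,2]$. There $y\cos\phi=y-z^2/2+O(1/y)$, so

$$A(\rho)\ge c\,y^{-7/2}\left(\int_1^2\sin^2(y-z^2/2)\,\sin^2(\sqrt y\,z)\,dz-O(1/y)\right).$$

Integration by parts shows that the last integral equals $\frac12\int_1^2\sin^2(y-z^2/2)\,dz+O(y^{-1/2})$. The leading term is positive, continuous and periodic in y. Hence Eq. (6) holds with s = 7/2.

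If y is a positive multiple of π, then $|\sin(y\cos\phi)|\le\min(1,y\phi^2)$. Therefore

$$A(\rho)\le Cy^{-4}\int_0^{\pi/4}\frac{\min(1,y^2\phi^4)}{\phi^2}\,d\phi\le C'y^{-7/2}.$$

In particular, this bound holds along the odd multiples of π/u.

## Appendix E. Proof of Theorem 4

**Upper bounds.** Let σ(e) ≤ t. For one circle, j ≥ α(n+1)/2 and n ≥ 1/t give

$$ET_1\le(1+nt)/j\le4t/\alpha .$$

Together with $\beta_B\le r\lambda$, Theorem 1 gives the upper bound in (b).

Since n ≥ t⁻², we also have $E\hat\sigma\le\sqrt2\,t$. Inserting $w=r\,(t^2/(r\lambda))^{1/(s+1)}$ in Eq. (7) yields

$$ET_2\le C\big(t+(r\lambda)^{s/(s+1)}\,t^{2/(s+1)}\big).$$

By Appendix D, Theorem 2 applies with s = 3 in (c), s = 5 in (d) and s = 7/2 in (e). This proves these upper bounds.

**Lower bound in (a) and (c).** Eq. (C.1) with ρ = λ gives $H_n\ge ct$.

For the other term, put $L_0=4/\lambda$. For an integer M ≥ 1 and $L\in[L_0,2L_0]$, let

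$$\Omega_L=\{(2i+1)\pi/L:\ M\le i<2M\}.$$

All these frequencies are at least $\rho_0=M\pi/L_0$. A change of variable and Eq. (D.1) give, for each i,

$$\frac1{L_0}\int_{L_0}^{2L_0}A\Big(\frac{(2i+1)\pi}{L}\Big)\,dL\le2\int_{\rho_0}^\infty\frac{A(\rho)}\rho\,d\rho\le\frac{2C}{(r\rho_0)^3}.$$

So some L satisfies $M^{-2}\sum_{\rho\in\Omega_L}A(\rho)\le C'M^{-4}(r\lambda)^{-3}$. This is at most t² for

$$M=\big\lceil C'^{1/4}(r\lambda)^{-3/4}t^{-1/2}\big\rceil .$$

Lemma 1 with h = 1 gives $H_n\ge(1-2\alpha)/(2\pi M)$. Since $(r\lambda)^{-3/4}t^{-1/2}\ge1$, rounding up affects only the constant. This proves Eq. (10), and with it the lower bound in (c).

**Lower bound in (b).** Eq. (C.1) at ρ = z₁/r, where A vanishes, gives $H_n\ge(1-2\alpha)\,r\lambda/(2z_1+\pi)$. Combine this with $H_n\ge ct$.

**Lower bounds in (d) and (e).** Apply Eq. (C.2) to the progressions found in Sections D.2 and D.3, with s = 5 and s = 7/2 respectively.

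**Part (f).** At a common zero, Eq. (C.1) bounds $H_n$ below by a constant.

Now let the radii be r and r/γ, with γ irrational. For any real b, there are infinitely many positive integers i such that iγ − b is within 3/i of an integer (Hardy and Wright, 1979, Theorem 440). Take b = (1 − γ)/4 and ρ = γπ(i + 1/4)/r.

Then both rρ − π/4 and rρ/γ − π/4 are within O(1/i) of a multiple of π. The representation of $J_1$ in Section D.2 gives A(ρ) ≤ Cρ⁻⁵. With $t=\sqrt C\,\rho^{-5/2}$, Eq. (C.1) gives $H_n\ge c/\rho=c't^{2/5}$. ∎
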